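# Undecidability of Local Optimality for Quadratic Programming Problems with Two Constraints in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic programming problems on $\ell^2$ whose operators are block diagonal and whose coefficients are rational functions of the block index. For two strongly convex quadratic constraints, we prove that no algorithm decides whether the origin is a local solution. This holds even under linear independence, strict complementarity and the second-order sufficient condition of the finite-dimensional theory. More precisely, in this class local optimality is $\Sigma^0_2$-complete and global optimality is $\Pi^0_1$-complete. With one such constraint, global optimality is decidable, and so is local optimality under the same hypotheses.

## 1. Introduction

Let $Q,Q_1,\dots,Q_m$ be bounded self-adjoint operators on a real Hilbert space $\mathcal H$, with each $Q_i$ positive semidefinite, and let $c,c_1,\dots,c_m\in\mathcal H$. We ask when the origin is a local solution of

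$$
\begin{aligned}
&\min\ f(x):=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\\
&\text{s.t. } g_i(x):=\tfrac12\langle x,Q_ix\rangle+\langle c_i,x\rangle\le0,\quad i=1,\dots,m.
\end{aligned}\tag{QCQP}
$$

The local question at any feasible point takes this form after a translation and the removal of inactive constraints.

For linear constraints the question has a complete answer: a first-order condition together with nonnegativity of $Q$ on the critical cone. This is due to Majthay [9] and Contesse [5] in Euclidean spaces; for Hilbert spaces see [4, Theorem 3.130]. Dong [6] extended the characterization to convex quadratic constraints in Hilbert spaces under an assumption (H), which requires each constraint to have no curvature along the critical directions tangent to it. This assumption is very restrictive for ellipsoids.

Ellipsoidal constraints have been studied mainly in finite dimensions. Wang and Xia [16] characterized the local solutions for one ellipsoid. Two ellipsoids give the Celis–Dennis–Tapia problem, for which Bomze and Overton [3] obtained copositivity conditions and Bienstock [2] proved polynomial solvability to a prescribed accuracy; see also [14] for homogeneous problems. With arbitrarily many constraints, testing local optimality is NP-hard [11], but in finite dimensions it is always decidable by Tarski's theorem [15].

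Our aim is to show that in Hilbert spaces no effective necessary and sufficient condition exists, already for two ellipsoids. Such a statement would be trivial for arbitrary computable data, since then even $Q\ge0$ is undecidable. We therefore allow only block diagonal operators whose entries are rational functions of the block index. Semidefiniteness of these operators is decidable.

To each recursively enumerable set $W$ we assign a problem of this kind, with two ellipsoidal constraints, for which the origin is a local solution exactly when $W$ is finite (Theorem 4.4). In all these problems the origin is a strict local solution on every finite-dimensional subspace. It follows that local optimality cannot be decided even with an oracle for global optimality.

The closest undecidability results that we know are those of Jeroslow [7] for quadratic constraints in integer variables and of Richardson [12] for elementary functions. From [12] we borrow the idea of coding several integers in one real number. Packing the unknowns as digits is a standard Diophantine device (see [8]), and the Lyapunov equation in Lemma 4.2 is a standard tool of linear systems theory.

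Section 2 fixes the class of problems and the facts from logic that we use. Section 3 treats one constraint. The main results, on two constraints, are proved in Section 4, and Section 5 concludes the paper.

## 2. Notations and preliminary results

We write $\mathrm i=\sqrt{-1}$, and $\|a\|_{\mathbb Z}$ for the distance from $a\in\mathbb R$ to the nearest integer. An operator $A$ is *uniformly positive* on a subspace if $\langle h,Ah\rangle\ge\delta\|h\|^2$ there for some $\delta>0$. A sequence of matrices indexed by $n\ge1$ is *rational* if its entries are rational functions of $n$, with rational coefficients and no poles at positive integers. For complex matrices this refers to the real and imaginary parts.

**Definition 2.1.** A quadratic function on $\mathcal H=\mathbb R^{r_0}\times\ell^2(\mathbb R^r)$ is *rational* if it has the form

$$
g(x)=g^0(x_0)+\sum_{n\ge1}\Big(\tfrac12x_n^TA(n)x_n+b(n)^Tx_n\Big),
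$$

where $g^0$ has rational coefficients, $A(n)$ is a bounded rational sequence of symmetric matrices, and $b(n)=O(1/n)$ is a rational sequence of vectors. We denote by $\mathcal P_m$ the class of problems (QCQP) on such spaces in which $f,g_1,\dots,g_m$ are rational, each $Q_i$ is uniformly positive, and $c_1,\dots,c_m$ are linearly independent.

A problem in $\mathcal P_m$ is specified by finitely many integers. Semidefiniteness and uniform positivity of these operators are decidable, since the principal minors of $A(n)$ are rational functions of $n$. Linear independence of the $c_i$ reduces to linear algebra over $\mathbb Q$. Hence membership in $\mathcal P_m$ is decidable.

**Definition 2.2.** A problem in $\mathcal P_m$ satisfies condition (S) if there are $\lambda_1,\dots,\lambda_m>0$ with $c+\sum\lambda_ic_i=0$ and

$$
\Big\langle h,\Big(Q+\sum\lambda_iQ_i\Big)h\Big\rangle>0\quad\text{for all } h\ne0 \text{ orthogonal to } c_1,\dots,c_m.
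$$

This is the classical second-order sufficient condition. It makes the origin a strict local solution on every finite-dimensional subspace, and on $\mathcal H$ itself if (H) holds [6, Theorem 4.6].

Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$. A set is $\Pi^0_1$, respectively $\Sigma^0_2$, if it is defined by a formula $\forall y\,R$, respectively $\exists x\,\forall y\,R$, with $R$ decidable. The set $\{e:W_e=\emptyset\}$ is $\Pi^0_1$-complete, and hence not recursively enumerable. The set $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete, and hence undecidable even with an oracle for all $\Pi^0_1$ questions. For these facts see [13].

**Lemma 2.3.**

(i) (Matiyasevich [10]) *For every recursively enumerable $W\subset\mathbb N^2$ there is an equation with two parameters, built from natural numbers and variables by addition, multiplication and exponentiation, which has exactly one solution in natural numbers if the parameter pair lies in $W$, and none otherwise.*

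(ii) (Adleman and Manders [1]) *There are an integer polynomial $P$ and an integer $c_0\ge1$ with the following property. For $\alpha,\beta,\gamma\in\mathbb N$, the equation $P(\alpha,\beta,\gamma,w)=0$ has a solution $w$ in natural numbers if and only if $\gamma=\alpha^\beta$. In that case it has one whose entries have at most $(\alpha+\beta+\gamma+2)^{c_0}$ binary digits.*

The bound in [1] is stronger than the one stated in (ii). We use Lemma 2.3 only through the following consequence, in which $|y|=\max_j|y_j|$.

**Lemma 2.4.** *From $e$ one can compute a finite system of equations of degree at most two, with integer coefficients and integer unknowns $y_1,\dots,y_k$, such that:*

(i) *if $W_e$ is empty, the system has no solution;*

(ii) *if $W_e$ is finite, $|y_1|$ is bounded on the solution set;*

(iii) *if $W_e$ is infinite, there is a sequence of solutions with $y_1\to\infty$ and $\log|y|=O(y_1)$.*

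*Proof.* Apply Lemma 2.3(i) to $\{(e,a):a\in W_e\}$. Regard $a$ as an unknown and introduce an unknown for each subterm. This gives a system of polynomial equations and equations $\gamma=\alpha^\beta$, in natural unknowns $z_j$, whose solutions are in bijection with $W_e$.

Replace each exponential equation by the equation of Lemma 2.3(ii), and add $y_1=(2+3\sum z_j)^{c_0}$. The resulting system has the three properties. They persist when we write each natural unknown as a sum of four squares and lower the degrees by naming products, because the new unknowns are polynomially bounded in the old ones. ∎

## 3. Problems with one constraint

This section shows that one ellipsoid causes no difficulty. The following theorem is a Hilbert space version of the classical trust-region criterion and of the result of [16].

**Theorem 3.1.** *Let $m=1$, let $c_1\ne0$, and let $Q_1$ be uniformly positive. The origin is a local solution of* (QCQP) *if and only if $c+\lambda c_1=0$ for some $\lambda\ge0$ and $A=Q+\lambda Q_1$ satisfies one of the following conditions:*

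(a) *$A$ is positive semidefinite;*

(b) *$\lambda>0$ and $A$ is uniformly positive on $c_1^\perp$.*

*A local solution at the origin is global if and only if* (a) *holds.*

*Proof. Necessity.* The multiplier exists by [6, Theorem 3.6]. For $\langle c_1,h\rangle\ne0$ put $x_h=-2\langle c_1,h\rangle h/\langle h,Q_1h\rangle$. Then

$$
g_1(x_h)=0,\qquad f(x_h)=\tfrac12\langle x_h,Ax_h\rangle,\qquad \|x_h\|=O\big(|\langle c_1,h\rangle|/\|h\|\big).
$$

Thus global optimality implies (a). If $\lambda=0$, local optimality also implies (a), since $f$ is then homogeneous and $tx_h$ is feasible for $0\le t\le1$.

Now suppose that the origin is a local solution and $\langle v,Av\rangle<0$ for some $v$. By the formulas above and continuity, there is $\delta>0$ such that $\langle h\pm\delta v,A(h\pm\delta v)\rangle\ge0$ for all unit vectors $h\in c_1^\perp$. Adding the two inequalities gives $\langle h,Ah\rangle\ge-\delta^2\langle v,Av\rangle$. Hence (b) holds.

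*Sufficiency.* For feasible $x$ we have $2f(x)=\langle x,Ax\rangle+2\lambda|g_1(x)|$, so (a) gives global optimality. Under (b) there are $\rho,\delta>0$ with

$$
\langle x,Ax\rangle+\rho\langle c_1,x\rangle^2\ge\delta\|x\|^2\quad\text{for all }x.\tag{3.1}
$$

Since $\langle c_1,x\rangle^2\le2g_1(x)^2+O(\|x\|^4)$, we get $f(x)\ge0$ for small feasible $x$. ∎

**Corollary 3.2.** *In $\mathcal P_1$, global optimality of the origin is decidable, and the problems for which it is a local solution form a recursively enumerable set. Among the problems satisfying* (S), *local optimality is decidable.*

*Proof.* One can decide whether $\lambda$ exists. If it does, it is rational, and (a) is decidable.

By (3.1), $A$ is uniformly positive on $c_1^\perp$ if and only if there are rational $\rho,\delta>0$ and a finitely supported rational vector $b$ such that $A+\rho\,b\otimes b\ge\delta I$ and $\rho\|b-c_1\|^2<\delta$. The first inequality is decidable. The second, when true, is confirmed by a finite computation.

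Under (S), condition (b) holds exactly when the limit of the blocks $A(n)$ is positive definite. Indeed, if it is, then $A$ is a compact perturbation of a uniformly positive operator, so positivity on $c_1^\perp$ is uniform. If it is not, some orthonormal sequence satisfies $\limsup\langle h_j,Ah_j\rangle\le0$, which excludes (3.1). ∎

The next example shows that (S) alone does not settle the question.

**Example 3.3.** On $\mathbb R\times\ell^2$ let

$$
g_1(x)=x_0^2-2x_0+\sum_{n\ge1}x_n^2,\qquad f(x)=-x_0^2+\sum_{n\ge1}\frac{x_n^2}{n}-g_1(x).
$$

Condition (S) holds with $\lambda=1$, but (a) and (b) both fail. The origin is not a local solution.

## 4. Problems with two constraints

In this section we prove the main theorem by means of three lemmas. The first codes $W_e$ in the sign of a series. The second expresses that series through the resolvent of a block diagonal operator. The third turns the resolvent into a problem with two constraints.

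We call a function of $\tau>0$ an *admissible series* if it has the form

$$
S(\tau)=\omega_0(\tau)+\sum_{j=1}^J\sum_{n\ge1}\operatorname{Re}\Big[\omega_j(\tau)\Big(\frac1{n-A_j(\tau)}-\frac1n\Big)\Big].\tag{4.1}
$$

Here $\omega_0\in\mathbb Q[\tau,\tau^{-1}]$ and $\omega_j\in\mathbb Q(\mathrm i)[\tau,\tau^{-1}]$. Each $A_j$ is either $\mathrm i\tau$ or $a(\tau)+\mathrm i\tau^{-\mu}$, where $\mu$ is a positive integer and $a\in\mathbb Q[\tau,\tau^{-1}]$ has positive degree.

**Lemma 4.1.** *From $e$ one can compute an admissible series $S$ and an integer $\tau_0\ge1$ such that:*

(i) *if $W_e$ is empty, then $S>0$ on $[\tau_0,\infty)$;*

(ii) *if $W_e$ is finite, then $S(\tau)>0$ for all large $\tau$;*

(iii) *if $W_e$ is infinite, then $S$ takes both signs on every half-line $[T,\infty)$.*

*Proof.* We start from the system of Lemma 2.4. In Steps 1–3, all implied constants and all thresholds for "large $\tau$" are computable from this system.

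*Step 1: rewriting the equations.* Put $\nu=2^k+1$. For $d=(d_0,\dots,d_{\nu-1})\in\mathbb Z^\nu$ let $(d*d)_l=\sum_{i+j=l}d_id_j$. Identify $y_j$ with $d_{2^j}$ for $1\le j\le k$, and add the equations $d_l=0$ for all other $l$. Then

$$
y_j^2=(d*d)_{2^{j+1}},\qquad 2y_iy_j=(d*d)_{2^i+2^j}\quad(i\ne j).
$$

After multiplication by 2, the system becomes a finite list of equations $\Lambda(d)=0$, where

$$
\Lambda(d)=\gamma+\sum_{0\le l<\nu}\gamma_ld_l+\sum_{0\le l<2\nu}\gamma_l'(d*d)_l
$$

has integer coefficients.

*Step 2: tests on one real number.* Put $E=3\nu+2$, $M=(2E)!$ and $t=\tau^{16}$. For $1\le l\le2\nu$ define the integer monomials

$$
\varphi_l=\frac{ME}{E-l}\,t^{E-l},\qquad \chi_l=\frac{2M^2E^2}{(2E-l)(E-l)}\,t^{2E-l}.
$$

To every expression $\Lambda$ of the above form associate

$$
a_\Lambda=t^{2E}+\frac\gamma t+\sum_l\gamma_l\varphi_{l+1}+\sum_l\gamma'_l\chi_{l+1}.
$$

A *test* is a pair $(a,\mu)$. Its *residual* at $\tau$ is $r=\tau^\mu\|a(\tau)\|_{\mathbb Z}$, and $\tau$ *passes* it if $r\le1$. We use the following tests:

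- (T1) $(t^E,\,16(E+2))$;
- (T2) $(t,\,16(E-\nu)-2)$;
- (T3) $(a_\Lambda,14)$ for each coordinate function $\Lambda(d)=d_l$;
- (T4) $(a_\Lambda,24)$ for each equation $\Lambda(d)=0$.

Suppose that a large $\tau$ passes (T1) and (T2). Let $b$ and $b^E+U$ be the integers nearest to $t$ and $t^E$. Then $U=O(\tau^2b^{\nu-1})$ by (T2), and (T1) gives

$$
t^j=b^j(1+Ub^{-E})^{j/E}+O(t^{-2}),\qquad 0\le j\le2E.
$$

Expand by the binomial series, to first order for $\varphi_l$ and to second order for $\chi_l$. The remainders are $O(b^{3\nu-E})=O(t^{-2})$. The terms of order zero are integers, and so is the first-order term of $\chi_l$. With $V=MU$ we obtain, modulo 1 and up to errors $O(t^{-2})$,

$$
t^{2E}\equiv0,\qquad\varphi_l\equiv Vb^{-l},\qquad\chi_l\equiv V^2b^{-l}.\tag{4.2}
$$

Since $|V|<b^\nu/4$, we can write $V=\sum_{l<\nu}d_lb^l$ with integers $|d_l|\le b/2$. Then $Vb^{-l-1}\equiv d_l/b+O(1/b)$. Hence passing (T3) forces $d_l=O(\tau^2)$ for all $l$.

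Whenever the digits satisfy this bound, we have $V^2=\sum_l(d*d)_lb^l$ with $(d*d)_l=O(\tau^4)$. By (4.2), $a_\Lambda\equiv\Lambda(d)/b+O(\tau^4t^{-2})$. As $\Lambda(d)=O(\tau^4)$, this yields

$$
t\,\|a_\Lambda\|_{\mathbb Z}=|\Lambda(d)|+O(\tau^{-12}).\tag{4.3}
$$

Passing (T4) now forces each integer $\Lambda(d)$ to vanish. Thus every large $\tau$ that passes all tests determines a solution $y$ of the system.

*Step 3: the series.* For a test with residual $r$ put

$$
\Delta_{a,\mu}(\tau)=1-\sum_{n\ge1}\frac1{1+\tau^{2\mu}(n-a(\tau))^2}.
$$

All our functions $a$ tend to $+\infty$. Separating the term with $n$ nearest to $a(\tau)$ gives

$$
\Delta_{a,\mu}(\tau)=\frac{r^2}{1+r^2}+O(\tau^{-2\mu}).
$$

Let $a_*$ be the function $a_\Lambda$ for $\Lambda(d)=d_2=y_1$, and define

$$
S(\tau)=\sum_{n\ge1}\frac{\tau^2}{n(n^2+\tau^2)}+4\tau^2\sum_{\text{(T1)–(T4)}}\Delta_{a,\mu}(\tau)-\tau^2\Delta_{a_*,15}(\tau).\tag{4.4}
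$$

This series is admissible, because

$$
\frac{\tau^2}{n(n^2+\tau^2)}=-\operatorname{Re}\Big[\frac1{n-\mathrm i\tau}-\frac1n\Big],\qquad
\frac1{1+\tau^{2\mu}(n-a)^2}=\operatorname{Re}\Big[-\mathrm i\tau^{-\mu}\Big(\frac1{n-a-\mathrm i\tau^{-\mu}}-\frac1n\Big)\Big].
$$

The first sum in (4.4) equals $\log\tau+O(1)$.

If a large $\tau$ fails some test, then $S(\tau)\ge\tau^2-O(1)>0$. Together with Step 2, this proves (i) with a computable $\tau_0$. If a large $\tau$ passes all tests, then (4.3) gives $S(\tau)\ge\log\tau-y_1^2-O(1)$ for some solution $y$. This proves (ii).

*Step 4: infinite $W_e$.* Numbers with $t\in\mathbb Z+\frac12$ fail (T2), so $S$ is positive at arbitrarily large points.

To find negative values, take the solutions $y$ of Lemma 2.4(iii) and the corresponding vectors $d$. Put

$$
b=M|y|^{32},\qquad V=\sum_ld_lb^l,\qquad t=(b^E+V/M)^{1/E}.
$$

Here $V/M$ is an integer because $d_0=0$. We have $|y|=O(\tau^{1/2})$ and $t-b=O(\tau^{1/2}t^{\nu-E})$. Thus the residual of (T1) is zero and that of (T2) is $O(\tau^{-3/2})$. By (4.3), the residuals of (T3) and (T4) are also $O(\tau^{-3/2})$, while that of $(a_*,15)$ is $(y_1+o(1))/\tau=o(1)$. Therefore

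$$
S(\tau)=2\log|y|-(1+o(1))\,y_1^2+O(1)\to-\infty.
$$

This proves (iii). ∎

Next we consider a bounded operator $X$ on a complex Hilbert space $Z$ and vectors $p,q\in Z$, subject to the following assumptions.

- (A1) $\theta-X$ is invertible for every real $\theta\ne0$. We put $\xi(\theta)=q+(\theta-X)^{-1}p$.
- (A2) The vector $z(\theta)=\theta(\theta-X^*)^{-1}\xi(\theta)$ tends to $0$ as $\theta\to0$.
- (A3) $X^*$ is injective, and there is a unit vector $\xi(0)\notin\operatorname{ran}X^*$ with $X\xi(0)=Xq-p$.

We write $\psi(\theta)=1-\|\xi(\theta)\|^2$.

**Lemma 4.2.** *From an admissible series $S$ and an integer $\tau_0\ge1$ one can compute $X,p,q$ satisfying* (A1)–(A3) *such that*

$$
\operatorname{sign}\psi(\theta)=\operatorname{sign}S\big(\tau_0(1+\theta^{-2})\big)\quad\text{for all real }\theta\ne0.
$$

*Here $Z$ is a space $\ell^2(\mathbb C^d)$ with an equivalent diagonally weighted inner product, and $X$ is block diagonal. The weights and the blocks of $X,p,q$ are rational sequences, and the blocks of $p,q$ are $O(1/n)$.*

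*Proof. Step 1: one block.* Let $D$ be a monic polynomial of degree $l$ having no root in common with its conjugate $\overline D$. Let $X$ be its companion matrix and $e_l$ the last unit vector, so that

$$
(\theta-X)^{-1}e_l=(1,\theta,\dots,\theta^{l-1})^T/D(\theta).
$$

The spectra of $X$ and $X^*$ are disjoint. Hence $YX-X^*Y=I$ has a unique solution, and uniqueness gives $Y^*=-Y$. For real $\theta$ we have $(\theta-X^*)Y-Y(\theta-X)=I$. Applying this form to $(\theta-X)^{-1}h$ yields

$$
|(\theta-X)^{-1}h|^2=2\operatorname{Re}\,h^*Y(\theta-X)^{-1}h,\qquad\text{so}\qquad\|(\theta-X)^{-1}\|\le2\|Y\|.\tag{4.5}
$$

Let $N$ be a polynomial of degree less than $l$, with coefficient row $\mathbf N$. For $\varepsilon>0$ put

$$
p=\varepsilon e_l,\qquad q^*=\varepsilon^{-1}\mathbf N-\varepsilon e_l^*Y.\tag{4.6}
$$

Expanding the square and using (4.5), we get

$$
|q+(\theta-X)^{-1}p|^2=|q|^2+2\operatorname{Re}\frac{N(\theta)}{D(\theta)}\qquad(\theta\in\mathbb R).\tag{4.7}
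$$

*Step 2: the denominators.* Substitute $\tau=\tau_0(1+\theta^{-2})$ in (4.1). In lowest terms, $A_j=B_j(\theta)/C_j(\theta)$, where $C_j=\theta^{\alpha_j}(1+\theta^2)^{\beta_j}$ with $\alpha_j>0$, and $\deg B_j\le\deg C_j$. The value at $\theta=\infty$ is the nonreal number $A_j(\tau_0)$. Thus the polynomials

$$
D_{j,n}=\frac{nC_j-B_j}{n-A_j(\tau_0)}
$$

are monic and converge to $C_j$ as $n\to\infty$.

At a root of $D_{j,n}$ we have $A_j=n$, and $\tau$ is finite and nonzero. If it were also a root of $\overline D_{j,n}$, then $A_j-\overline A_j$ would vanish there. This is impossible, since that difference is $2\mathrm i\tau$ or $2\mathrm i\tau^{-\mu}$. Also $D_{j,n}(\pm2\mathrm i)\ne0$, because $\tau=3\tau_0/4$ is real and positive at these points.

Step 1 therefore provides matrices $X_{j,n}$ and $Y_{j,n}$. By Cramer's rule $Y_{j,n}$ is a rational sequence, so we can compute an integer $\kappa\ge0$ with $\|Y_{j,n}\|=O(n^\kappa)$ for $1\le j\le J$.

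*Step 3: the numerators.* For an integer $K$ put

$$
\Gamma=\theta(1+\theta^2),\qquad\Pi=(4+\theta^2)^{3K+1},\qquad\rho=\Gamma^{2K}/\Pi.
$$

Choose $K$ so large that each $\Gamma^{2K}\omega_j$, $0\le j\le J$, is a polynomial vanishing at $0$ and, for $j\ge1$, is divisible by $C_j^{3\kappa+2}$. For real $\theta$ define

$$
R_n(\theta)=-\frac{\rho\,\omega_0}{n(n+1)}-\sum_{j=1}^J\operatorname{Re}\frac{\rho\,\omega_jB_j}{n(n-A_j(\tau_0))D_{j,n}}.
$$

Then $R_n(0)=0$, and $\sum_nR_n(\theta)=-\rho(\theta)S(\tau)$ for $\theta\ne0$.

Each fraction in $R_n$ vanishes at infinity. Split the $j$-th one into partial fractions with denominators $D_{j,n}$ and $\Pi$. These polynomials are coprime for every $n$, and so are the limit $C_j$ and $\Pi$. Hence the inverse of each modulo the other has bounded coefficients, which form rational sequences.

It follows that the numerator over $\Pi$ is $O(n^{-2})$. Since $C_j\equiv B_j/n$ modulo $D_{j,n}$, the numerator over $D_{j,n}$ is $O(n^{-3\kappa-2})$. A real proper fraction with denominator $\Pi$ is twice the real part of its principal part at $2\mathrm i$. With $D_{0,n}=(\theta-2\mathrm i)^{3K+1}$ we therefore have

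$$
R_n=\sum_{j=0}^J2\operatorname{Re}\frac{N_{j,n}}{D_{j,n}},\qquad N_{0,n}=O(n^{-2}),\qquad N_{j,n}=O(n^{-3\kappa-2})\quad(j\ge1),
$$

where the bounds refer to coefficients.

Apply (4.6) with $\varepsilon=1/n$ for $j=0$ and with $\varepsilon=n^{-2\kappa-1}$ for $j\ge1$. Write $\xi_{j,n}(\theta)=q_{j,n}+(\theta-X_{j,n})^{-1}p_{j,n}$. By (4.5), the vectors $q_{j,n}$ and $\xi_{j,n}(\theta)$ are $O(n^{-\kappa-1})$ for $j\ge1$. For $j=0$ the matrices do not depend on $n$. Thus, for all $j$ and uniformly in real $\theta$,

$$
p_{j,n},\quad q_{j,n},\quad\xi_{j,n}(\theta),\quad(\theta-X_{j,n}^*)^{-1}\xi_{j,n}(\theta)\quad\text{are }O(1/n).\tag{4.8}
$$

*Step 4: assembling the blocks.* Put $\sigma(n)=\sum_j|q_{j,n}|^2$. Choose a rational $\eta>0$ with $\eta^2n^2\sigma(n)\le1/4$ for all $n$. The $n$-th blocks of $X,p,q$ are

$$
X_{0,n}\oplus\dots\oplus X_{J,n}\oplus\frac{\mathrm i}{n},\qquad(\eta p_{0,n},\dots,\eta p_{J,n},0),\qquad\Big(\eta q_{0,n},\dots,\eta q_{J,n},\frac1n\Big).
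$$

In the squared norm, give the last coordinate of the $n$-th block the weight $\frac n{n+1}-\eta^2n^2\sigma(n)\in[\frac14,1]$, and give all other coordinates the weight 1.

The blocks of $X$ have no real eigenvalues, and they converge to a matrix with no nonzero real eigenvalue. This gives (A1) and the injectivity of $X^*$. Define $\xi(0)$ blockwise; it lies in $Z$ by (4.8). By (4.7), for all real $\theta$,

$$
\|\xi(\theta)\|^2=\sum_{n\ge1}\Big(\frac1{n(n+1)}+\eta^2R_n(\theta)\Big).
$$

Hence $\|\xi(0)\|=1$, and $\psi(\theta)=\eta^2\rho(\theta)S(\tau)$ with $\rho(\theta)>0$ for $\theta\ne0$.

If $X^*z=\xi(0)$, the last coordinate of every block of $z$ has modulus 1, which is impossible in $Z$. Thus (A3) holds.

Finally, the last coordinates of $z(\theta)$ are $\theta/(n\theta+\mathrm i)$. They are bounded by $1/n$, so they tend to zero in $\ell^2$ by dominated convergence. The rest of $z(\theta)$ has norm $O(|\theta|)$ by (4.8). This proves (A2). ∎

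We now build the optimization problem. Regard $Z$ as a real space and let $\mathcal H=\mathbb R^5\times Z$, with points $x=(s,u,v,w_1,w_2,z)$. Put

$$
\begin{aligned}
G(\theta,x)={}&(3-\theta)\big[(1+\theta)w_1^2-2\theta w_1\big]+(3+\theta)\big[(1-\theta)w_2^2-2\theta w_2\big]\\
&-8\big[(1-\theta^2)s^2-2\theta s\big]+(u-\theta v)^2-2\theta(u-\theta v)\\
&+\|(\theta-X^*)z\|^2-2\theta\operatorname{Re}\langle(\theta-X)q+p,z\rangle .
\end{aligned}
$$

Then $G=G_0+\theta G_1+\theta^2G_2$, where

$$
\begin{aligned}
G_0&=3w_1^2+3w_2^2-8s^2+u^2+\|X^*z\|^2,\\
G_1&=2w_1^2-2w_2^2-2uv-2\operatorname{Re}\langle Xz,z\rangle+16s-6w_1-6w_2-2u+2\operatorname{Re}\langle Xq-p,z\rangle,\\
G_2&=8s^2+v^2-w_1^2-w_2^2+\|z\|^2+2v+2w_1-2w_2-2\operatorname{Re}\langle q,z\rangle .
\end{aligned}
$$

We consider (QCQP) with

$$
g_1=G_0+\tfrac14G_1+2G_2,\qquad g_2=G_0-\tfrac14G_1+2G_2,\qquad f=G_0-4(g_1+g_2).\tag{4.9}
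$$

**Lemma 4.3.** *Assume* (A1)–(A3). *In problem* (4.9), *the operators $Q_1,Q_2$ are uniformly positive, $c_1,c_2$ are linearly independent, and the conditions in* (S) *hold. Moreover:*

(i) *if $\psi\ge0$ on $(-1,1)$, the origin is a global solution;*

(ii) *if $\psi(\theta)>0$ for all small $\theta\ne0$, the origin is a strict local solution;*

(iii) *if $\psi$ takes both signs on every interval $(0,\varepsilon)$, the origin is not a local solution.*

*Proof.* The quadratic parts of $g_1$ and $g_2$ are

$$
(1\pm\tfrac12)w_1^2+(1\mp\tfrac12)w_2^2+8s^2+(u\mp\tfrac14v)^2+\|(X^*\mp\tfrac14)z\|^2+\tfrac{31}{16}\big(v^2+\|z\|^2\big),
$$

which are uniformly positive. The linear parts of $G_1$ and $G_2$ are independent, as only the first contains $s$ and only the second contains $v$. Hence $c_1,c_2$ are independent.

With $\lambda_1=\lambda_2=4$ the Lagrangian is $G_0$, which has no linear part. Let $h=(s,u,v,w_1,w_2,z)$ be orthogonal to $c_1,c_2$. The linear part of $G_1$ vanishes at $h$, that is,

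$$
8s=3w_1+3w_2+u-\operatorname{Re}\langle\xi(0),X^*z\rangle.
$$

Since $\|\xi(0)\|=1$, it follows that

$$
G_0(h)=3(w_1-s)^2+3(w_2-s)^2+(u-s)^2+\|X^*z+s\xi(0)\|^2.
$$

If this is zero, (A3) gives $s=0$ and $z=0$, and then $u=w_1=w_2=0$. The linear part of $G_2$ gives $v=0$. This proves (S).

The remaining assertions rest on two identities, valid for $|\theta|<1$. Completing the squares, and using $(\theta-X)q+p=(\theta-X)\xi(\theta)$, we find

$$
\begin{aligned}
G(\theta,x)={}&\theta^2\psi(\theta)-8(1-\theta^2)\Big(s-\frac\theta{1-\theta^2}\Big)^2\\
&+(3-\theta)(1+\theta)\Big(w_1-\frac\theta{1+\theta}\Big)^2+(3+\theta)(1-\theta)\Big(w_2-\frac\theta{1-\theta}\Big)^2\\
&+(u-\theta v-\theta)^2+\|(\theta-X^*)z-\theta\xi(\theta)\|^2 .
\end{aligned}\tag{4.10}
$$

Here we used $\frac8{1-\theta^2}-\frac{3-\theta}{1+\theta}-\frac{3+\theta}{1-\theta}=2$. On the other hand, (4.9) gives

$$
G(\theta,x)=\big(1-\tfrac12\theta^2\big)f(x)+\big(4+2\theta-\tfrac74\theta^2\big)g_1(x)+\big(4-2\theta-\tfrac74\theta^2\big)g_2(x),\tag{4.11}
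$$

and all three coefficients are positive.

(i) Let $x$ be feasible, and choose $\theta\in(-1,1)$ with $\theta/(1-\theta^2)=s$. By (4.10) and (4.11),

$$
\big(1-\tfrac12\theta^2\big)f(x)\ge G(\theta,x)\ge\theta^2\psi(\theta).\tag{4.12}
$$

Hence $f(x)\ge0=f(0)$.

(ii) Let $x$ be feasible and small, with $f(x)\le0$. Then (4.12) forces $\theta=s=0$ and $G_0(x)=0$. Thus all coordinates except $v$ vanish. Now $g_1=2(v^2+2v)\le0$ and $f=-16(v^2+2v)\le0$, so $v=0$.

(iii) The function $\gamma(\theta)=\theta^2\psi(\theta)/(1-\frac12\theta^2)$ is smooth on $(0,1)$. Because of the sign changes, it has local minimizers $\theta_j\downarrow0$ with values $\gamma_j<0$. Moreover $\gamma_j\to0$, since $\theta\xi(\theta)=(\theta-X^*)z(\theta)\to0$.

Define $x^j$ as follows. First take

$$
s=\frac{\theta_j}{1-\theta_j^2},\qquad w_1=\frac{\theta_j}{1+\theta_j},\qquad w_2=\frac{\theta_j}{1-\theta_j},\qquad z=z(\theta_j).
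$$

The function $G_2$ does not involve $u$, and the equation $G_2=-\gamma_j/2$ reads $v^2+2v=o(1)$. For large $j$ choose its root $v=o(1)$, and put $u=\theta_j(1+v)$. Then $x^j\to0$.

All five squared expressions in (4.10) vanish at $(\theta_j,x^j)$, and $\gamma'(\theta_j)=0$. Therefore

$$
G(\theta,x^j)-\gamma_j\big(1-\tfrac12\theta^2\big)=O\big((\theta-\theta_j)^2\big)\quad\text{as }\theta\to\theta_j.
$$

By the choice of $v$, the left side is affine in $\theta$, so it vanishes identically. Thus $(G_0,G_1,G_2)=(\gamma_j,0,-\gamma_j/2)$ at $x^j$. It follows that $g_1(x^j)=g_2(x^j)=0$ and $f(x^j)=\gamma_j<0$. ∎

We can now state the main result.

**Theorem 4.4.** *There is an algorithm which, given $e\in\mathbb N$, constructs a problem $P_e\in\mathcal P_2$ satisfying* (S) *such that:*

(i) *if $W_e$ is empty, the origin is a global solution of $P_e$;*

(ii) *if $W_e$ is finite, the origin is a strict local solution of $P_e$;*

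(iii) *if $W_e$ is infinite, the origin is not a local solution of $P_e$.*

*Proof.* Take $S,\tau_0$ from Lemma 4.1 and $X,p,q$ from Lemma 4.2, and let $P_e$ be problem (4.9). In real coordinates, $f,g_1,g_2$ are rational quadratic functions on $\mathbb R^5\times\ell^2(\mathbb R^{2d})$. The conclusions of Lemma 4.3 are unaffected by returning to the standard inner product, which is equivalent to the weighted one. Hence $P_e$ lies in $\mathcal P_2$ and satisfies (S).

The quantity $\tau_0(1+\theta^{-2})$ exceeds $\tau_0$ and increases to infinity as $|\theta|\downarrow0$. The three cases of Lemma 4.1 therefore imply the corresponding cases of Lemma 4.3. ∎

**Corollary 4.5.** *The set of problems in $\mathcal P_2$ for which the origin is a local solution is $\Sigma^0_2$-complete. The set of those for which it is a global solution is $\Pi^0_1$-complete. Both hardness assertions hold already for problems satisfying* (S).

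*Proof.* The open set $\{g_1<0,\ g_2<0\}$ is nonempty because $c_1,c_2$ are independent. By convexity it is dense in the feasible set. Hence the origin is a local solution if and only if there is a rational $\rho>0$ such that $f(x)\ge0$ for all finitely supported rational $x$ with $\|x\|<\rho$, $g_1(x)<0$ and $g_2(x)<0$. This is a $\Sigma^0_2$ condition. Omitting $\rho$ gives a $\Pi^0_1$ condition for global optimality.

Theorem 4.4 reduces finiteness of $W_e$ to local optimality. For the global assertion, compute from $e$ an index $e'$ such that $W_{e'}=\emptyset$ if $W_e=\emptyset$, and $W_{e'}=\mathbb N$ otherwise. Then the origin is a global solution of $P_{e'}$ exactly when $W_e=\emptyset$. ∎

The next corollary applies to any sufficient condition that can be confirmed by a finite, machine-checkable certificate.

**Corollary 4.6.** *Let $\mathcal C\subset\mathcal P_2$ be a recursively enumerable set of problems for which the origin is a local solution. Then some problem in $\mathcal P_2\setminus\mathcal C$ satisfies* (S) *and has the origin as a global solution.*

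*Proof.* Otherwise, with $e'$ as above, $W_e=\emptyset$ would be equivalent to $P_{e'}\in\mathcal C$. This would make $\{e:W_e=\emptyset\}$ recursively enumerable. ∎

**Remark 4.7.** The characterization in [6, Theorem 4.1] asks whether a linear form and a quadratic form are nonnegative on certain cones. If a form is computable on a computable dense sequence in a cone, such a question is $\Pi^0_1$. By Corollary 4.5, no algorithm decides local optimality in $\mathcal P_2$ by asking finitely many questions of this type, however it chooses the forms and cones. The same holds if it may also ask about global optimality in other problems of the class.

The last example illustrates what a single problem of this class can express.

**Example 4.8.** Let $W_e$ be the set of primes $p$ for which $p+2$ is prime. Theorem 4.4 produces one problem with two ellipsoidal constraints in which the origin is a strict local solution on every finite-dimensional subspace. The origin fails to be a local solution on the whole space if and only if there are infinitely many twin primes.

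## 5. Conclusions

For block diagonal rational data satisfying (S), we have found the exact number of ellipsoidal constraints at which local optimality becomes undecidable: it is decidable for one and $\Sigma^0_2$-hard for two. In the class $\mathcal P_2$, local optimality is strictly harder than global optimality. An effective characterization of local solutions in Hilbert spaces therefore requires some restriction on the data, such as (H).

Our construction uses large blocks and infinitely supported linear terms. It does not settle the case of scalar diagonal rational data or of finitely supported linear terms. For one constraint without (S), we have shown that local optimality is recursively enumerable, but not that it is decidable.
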